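# The price of decoupling labels in multi-label classification with macro-at-$k$ metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how strongly a budget of $k$ predictions per instance couples the $m$ labels of a multi-label problem. Schultheis et al. (2024) showed by example that macro-at-$k$ metrics cannot be optimized one label at a time, and proposed a Frank-Wolfe method that coordinates the labels through repeated passes over the data. We determine what this coordination is worth for macro-$F_1$. Even with the true label probabilities, the best rule that treats labels independently guarantees only a $\Theta((k/m)^{1/3})$ fraction of the optimum. After $t$ passes of label-symmetric statistics, the best guarantee is
$$\Theta\big(\min\{1,\ (t+1)(k/m)^{1/(2t+3)}\}\big),$$
with constants independent of $t$, $m$ and $k\le m/2$. A small constant fraction therefore takes $(\frac12+o(1))\ln(m/k)/\ln\ln(m/k)$ passes. We also prove a lower bound without symmetry, for statistics that carry errors of the size of sampling noise.

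## 1 Introduction

Macro-averaged metrics give rare and frequent labels the same weight, which makes them attractive for problems with a long tail. Without a prediction budget, they are optimized by solving one binary problem per label. Many systems, however, must return exactly $k$ labels for each instance. The common practice is still to score each label on its own, for example by a marginal probability reweighted by the label's frequency, and to return the $k$ highest scores.

Schultheis et al. (2024) showed that this practice cannot be exactly optimal. In their three-label example for the macro-Jaccard metric (their Appendix E), changing the distribution of one label reverses the optimal order of the other two. Their Frank-Wolfe algorithm handles this coupling by measuring the confusion tensor and adjusting all scores, typically over 3–10 iterations. The example does not say how much a well-designed independent rule loses. Their convergence theorem concerns concave metrics, so it does not say how many passes macro-$F_1$ or macro-Jaccard require.

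In this paper, we answer both questions up to absolute constants. The loss from independence is polynomial, of order $(m/k)^{1/3}$. One pass reduces it to $(m/k)^{1/5}$, two passes to $(m/k)^{1/7}$, and so on. The lower bound allows any number of statistics per pass and arbitrary post-processing. No change to the step sizes or search directions of Frank-Wolfe can circumvent it.

We first construct distributions with hidden layers of labels, of which each pass reveals only one. We then give a matrix scaling algorithm that matches the lower bound for every $t$. The two results also match as functions of the optimal value $\Psi^\star$. For instance, an independent rule tuned to the level $\Psi^\star$ can guarantee a value of order $(\Psi^\star)^{3/2}$, and with enough labels no independent rule can guarantee more.

## 2 Related work

Label-wise optimization of macro-averages without a budget is analyzed by Koyejo et al. (2015) and Kotłowski & Dembczyński (2017). Frank-Wolfe optimization over confusion matrices is due to Narasimhan et al. (2015), and Schultheis et al. (2024) extended it to budgeted predictions. Other approaches include coordinate ascent on a test set (Schultheis et al., 2023), online learning (Kotłowski et al., 2024), and surrogate losses (Mohri & Zhong, 2026). We know of no earlier worst-case bound on the price of independence or on the number of passes for macro-$F_1$ at $k$.

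The closest techniques come from distributed matching. Kuhn et al. (2016) proved that $r$ rounds of local communication cannot beat the approximation ratios $\Omega(\Delta^{1/(r+1)}/r)$ and $\Omega(n^{c/r^2}/r)$ on graphs with degree $\Delta$ and $n$ nodes. We borrow their idea of geometrically growing degrees that keep two classes of nodes indistinguishable. Our bound in terms of $\Psi^\star$ has the form of their degree bound with $r=2t+1$. We replace their high-girth cluster trees by $t+2$ dense layers, which yields the exact dependence on the number of labels against a central algorithm. Bar-Yehuda et al. (2017) obtained a constant ratio for matching in $O(\log\Delta/\log\log\Delta)$ rounds. Hiding one useful item among many shared ones is a device used by Dobzinski et al. (2014).

Our algorithm builds on Sinkhorn scaling for matchings (Linial et al., 2000; Agrawal et al., 2018) and on splitting weights into geometric classes (Crouch & Stubbs, 2014). Our noise model follows the VSTAT oracle of Feldman et al. (2017).

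## 3 Problem statement

Let $(x,y)\sim\mathbb P$ with $y\in\{0,1\}^m$. Write $\eta_j(x)=\mathbb P(y_j=1\mid x)$ and $p_j=\mathbb E\eta_j$. A randomized classifier budgeted at $k$ is a function $h:\mathcal X\to[0,1]^m$ with $\sum_jh_j=k$. We call $h$ *partial* if $\sum_jh_j\le k$. Define
$$F_j(h)=\frac{2\,\mathbb E[\eta_jh_j]}{p_j+\mathbb Eh_j},\qquad \Psi(h)=\frac1m\sum_{j=1}^mF_j(h),$$
with $0/0=0$. Let $\Psi^\star$ be the supremum of $\Psi$ over classifiers budgeted at $k$. Throughout, $\kappa:=m/k\ge2$, and all methods have access to the true marginals $\eta(x)$.

The first definition formalizes the notion of independence discussed by Schultheis et al. (2024, Section 4).

**Definition 3.1 (Label-independent rule).** A ranking rule assigns a linear order of the labels to each distribution, instance and random seed, and predicts the first $k$ labels. Part of the seed may be drawn once, and the rest afresh for each instance. The rule is *label-independent* if, for a fixed seed and law of $x$, the order of labels $i$ and $j$ at each instance depends only on the functions $\eta_i$ and $\eta_j$.

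This includes every rule that computes the score of label $j$ from its own binary problem.

**Definition 3.2 ($t$-pass algorithm).** The algorithm initially knows the law of each $\eta_j(x)$ separately. In each of $t$ passes, it chooses finitely many statistics $\phi_{j,r}:[0,1]^m\to[0,1]$ for every label $j$, and receives the values $\mathbb E\phi_{j,r}(\eta(x))$. It then outputs any classifier budgeted at $k$ that is a function of $\eta(x)$.

The *record* of label $j$ consists of the law of $\eta_j(x)$ and the answers indexed by $j$. The algorithm is *symmetric* if every pass satisfies
$$\phi_{\pi(j),r}(\pi\eta)=\phi_{j,r}(\eta)$$
for all permutations $\pi$ that preserve the current records, where $(\pi\eta)_{\pi(i)}=\eta_i$.

Algorithms may be randomized and computationally unbounded. Their output need not be symmetric. Entries of a confusion tensor are statistics in this sense. Thus $t$ iterations of the Frank-Wolfe algorithm, started from the top-$k$ rule with ties broken uniformly, form a symmetric $(t+1)$-pass algorithm.

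Some restriction on the statistics is needed, since one exact real answer can identify a member of any finite family of laws of $\eta$. Section 4 considers both symmetry and noise.

Let $\rho_{\rm ind}$ be the supremum of those $\rho$ for which some label-independent rule has $\mathbb E\Psi(h)\ge\rho\Psi^\star$ on all distributions. Define $\rho_t$ likewise for symmetric $t$-pass algorithms.

## 4 Lower bounds

**Assumption 4.1.** The integers $t\ge0$ and $R\ge4(t+1)$ satisfy $\kappa\ge2R^{2t+3}$.

The distributions in the next three theorems all have
$$\tfrac14R^{-(2t+2)}\le\Psi^\star\le4R^{-(2t+2)}.\tag{1}$$

**Theorem 4.2.** *Under Assumption 4.1 with $t=0$, every label-independent rule has $\mathbb E\Psi(h)\le\frac8R\Psi^\star$ on some distribution.*

*Proof (sketch, full proof in Appendix A).* Most labels have one useful instance, hidden among instances that they all share. On the useful instance they meet about $R$ competitors that have many alternatives. No pairwise comparison can tell the two kinds of label apart. ∎

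**Theorem 4.3.** *Under Assumption 4.1, every symmetric $t$-pass algorithm has $\mathbb E\Psi(h)\le\frac{12(t+1)}R\Psi^\star$ on some distribution.*

*Proof (sketch, full proof in Appendix B).* We assign the labels at random to layers $0,\dots,t+1$. A good classifier must prefer layer 0 to layer 1. Each pass identifies only the highest unknown layer, so these two layers remain indistinguishable after $t$ passes. ∎

Symmetry can be dropped if answers are inexact. An answer has *accuracy $n$* if it lies within $\max\{1/n,\sqrt{\mathbb E\phi/n}\}$ of $\mathbb E\phi$. This is the scale of the error in an average over $n$ examples.

**Theorem 4.4.** *Let Assumption 4.1 hold, let $\kappa$ exceed an absolute constant, and let $R^{2t+3}\le\kappa^{1/40}$. Consider any $t$-pass algorithm, symmetric or not, that requests at most $\exp(\kappa^{1/40})$ statistics. For some distribution and some answers of accuracy $\kappa^{4/3}$, it has $\mathbb E\Psi(h)\le\frac{13(t+1)}R\Psi^\star$.*

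*Proof (sketch, full proof in Appendix C).* We expand each answer as a function of the hidden layers. The terms of degree at most one reveal only the highest unknown layer. The remaining terms are smaller than the noise. ∎

The obstacle here is the number of passes. On the same distributions, $t+1$ passes of accuracy $O(\kappa)$ recover an optimal classifier (Appendix B).

## 5 An optimal algorithm

The algorithm treats prediction as a weighted matching in which label $j$ has capacity $p_j$. Labels with $p_j=0$ are ignored until its last step. Given a real parameter $R\ge1$, put
$$K=\max\Big\{1,\frac{2R}{t+1}\Big\},\qquad\Lambda=(2tK)^{2t},\qquad d=\Lambda K^2,$$
where $\Lambda=1$ for $t=0$. Let $\theta_j$ be the largest $\theta$ with $\mathbb E[\eta_j\mathbf 1\{\eta_j\ge\theta\}]\ge dp_j\theta$. It exists by left-continuity and lies in $(0,1/d]$. Taking the limit from the right gives
$$\mathbb E[\eta_j\mathbf 1\{\eta_j>\theta_j\}]\le dp_j\theta_j\le\mathbb E[\eta_j\mathbf 1\{\eta_j\ge\theta_j\}].\tag{2}$$
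The *weight* $w_j(x)$ is $\eta_j(x)/p_j$ rounded down to an integer power of two, or zero if $\eta_j(x)=0$.

We split each instance into $k$ *slots* $\xi=(x,B,c)$, where $B:[m]\to[k]$ is a uniformly random map and $c\in[k]$. A slot is *open* to label $j$ if $B(j)=c$. Let $\nu$ be the product of the law of $(x,B)$ and counting measure on $[k]$.

An *allocation* is a family of functions $v_j(\xi)\ge0$ with $\sum_jv_j\le1$, where $v_j$ vanishes on slots not open to $j$. It defines the partial classifier $h_j(x)=\mathbb E_B\,v_j(x,B,B(j))$.

An *agent* is a pair $a=(j,w)$. Its set $S_a$ consists of the slots open to $j$ with $\eta_j>\theta_j$ and $w_j=w$. We keep the finitely many agents with $\nu(S_a)>0$, and write $p_a=p_j$ and $w_a=w$. The algorithm accumulates functions $Y_a\ge0$ on $S_a$, with *loads*
$$\alpha_a=\frac1{p_a}\int Y_a\,d\nu,\qquad\ell_w(\xi)=\sum_{a:\,w_a=w}Y_a(\xi).$$

**Algorithm 1: Scaling for macro-$F_1$ at $k$.** Quotients with denominator zero are zero.

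1. Set $r_a^0=p_a\mathbf 1_{S_a}/\nu(S_a)$ and $Y_a=0$.
2. For $s=1,\dots,t$, apply the following steps to all agents in parallel.
   - *Slot step.* Let $\lambda_w^s(\xi)=\sum_{a:\,w_a=w}r_a^{s-1}(\xi)$. Set $o_a^s=r_a^{s-1}/\lambda_{w_a}^s$ where $\ell_{w_a}<1$, and $o_a^s=0$ elsewhere. Add $\min\{r_a^{s-1},o_a^s\}$ to $Y_a$.
   - *Agent step.* In one pass, measure $\lambda_a^s=\int o_a^s\,d\nu/p_a$ and $\alpha_a$. Set $r_a^s=o_a^s/\lambda_a^s$ if $\alpha_a<1$, and $r_a^s=0$ otherwise. Add $\min\{o_a^s,r_a^s\}$ to $Y_a$.
3. Let $E_a=\{\xi\in S_a:r_a^t(\xi)\ge\Lambda r_a^0(\xi)\}$.
4. Draw $i\in\{0,1,2,3\}$ once, with probabilities proportional to $1,54,2,2$. Take the partial classifier $h^{(i)}$ described below.
5. Draw a uniformly random set of $k$ filler labels once. Complete every prediction to size $k$ with these labels.

To *trim* a list of amounts with distinct weights means to keep the heaviest ones, splitting one if necessary, up to a total amount of 1. The four partial classifiers are as follows.

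- **Lottery $h^{(0)}$.** On each instance, draw $k$ labels uniformly and predict those with $\eta_j\ge\theta_j$.
- **Accumulated allocation $h^{(1)}$.** Start from the functions $Y_a/3$. For each label, trim the loads of its agents by rescaling their functions. Then, at each slot, trim the totals of the different weights in the same way. Summing over each label's agents gives an allocation.
- **Auctions $h^{(2)}$ and $h^{(3)}$.** Let $Q_j$ be the union of the sets $E_a$ of label $j$, restricted to $\eta_j\le K\theta_j$ for $h^{(2)}$ and to $\eta_j>K\theta_j$ for $h^{(3)}$. On each instance, draw $B$. If $(x,B,B(j))\in Q_j$, label $j$ bids $w_j(x)$, independently with probability $1/K$. Predict the $k$ highest bidders, or all bidders if there are fewer.

**Theorem 5.1.** *Algorithm 1 is a symmetric $t$-pass algorithm, and for $t=0$ it is a label-independent rule. If $R^{2t+3}\ge\kappa$ or $R^{2t+2}\ge16/\Psi^\star$, then*
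$$\mathbb E\Psi(h)\ge\frac1{4000}\min\Big\{1,\frac{t+1}R\Big\}\Psi^\star.$$

The proof is in Appendix D. Its key step shows that the passes shrink each agent's set by a factor $\Lambda$, while everything removed can be charged to the accumulated allocation.

**Lemma 5.2.** *After step 3, all loads are at most 3, and $\nu(E_a)\le\nu(S_a)/\Lambda$. Moreover, $\alpha_a+\ell_{w_a}(\xi)\ge1/K$ for almost every $\xi\in S_a\setminus E_a$.*

Combining the two sections gives our main result.

**Theorem 5.3.** *Let $\tau_t=\min\{1,(t+1)\kappa^{-1/(2t+3)}\}$. For all $t\ge0$ and $k\le m/2$,*
$$\frac{\kappa^{-1/3}}{4000}\le\rho_{\rm ind}\le16\kappa^{-1/3},\qquad\frac{\tau_t}{4000}\le\rho_t\le24\tau_t.$$
*For every fixed $c\in(0,1/4000]$, the least $t$ with $\rho_t\ge c$ is $(\frac12+o(1))\ln\kappa/\ln\ln\kappa$ as $\kappa\to\infty$.*

*Proof.* For the guarantees, use Theorem 5.1 with $R=\kappa^{1/(2t+3)}$. For the converse, let $R=\lfloor(\kappa/2)^{1/(2t+3)}\rfloor$. If $R\ge4(t+1)$, then $R\ge\kappa^{1/(2t+3)}/2$, and Theorems 4.2 and 4.3 apply. Otherwise the claimed upper bounds exceed 1. The last statement follows by solving $(2t+3)(\ln(t+1)+O(1))=\ln\kappa$. ∎

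By (1) and the second condition in Theorem 5.1, the bounds also match in terms of the optimum. For sufficiently large $\kappa$, the best ratio on distributions with $\Psi^\star\ge f$ is $\Theta(\min\{1,(t+1)f^{1/(2t+2)}\})$.

The same orders hold for macro-Jaccard and for macro-$F_\beta$ with fixed $\beta>0$. Indeed, the Jaccard index equals $F_1/(2-F_1)$, and $F_\beta$ is within a factor $\max\{\beta^2,\beta^{-2}\}$ of $F_1$.

## 6 Conclusions

A prediction budget makes independent treatment of labels polynomially suboptimal, and no fixed number of symmetric passes removes the polynomial loss. We have determined the trade-off for every number of passes, up to absolute constants. The constants are not optimized, and the results concern worst-case distributions. Our algorithm is analyzed with exact statistics. The exact exponent of $m/k$ for noisy statistics without symmetry remains open, as does the trade-off for methods that update their state after each instance.

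## A The lower bound for label-independent rules

### A.1 The common part of the constructions

Let $b=\lfloor\kappa/(R+t+1)\rfloor$. Assumption 4.1 gives $b\ge R^{2t+2}$ and $Rb\ge\kappa/2$. Form $(R+t+1)b$ *groups* of $k$ labels each, and give leftover labels the marginal zero. Layer 0 consists of $Rb$ groups. Each of the layers $1,\dots,t+1$ consists of $b$ groups.

The law of $x$ will be $\mu/Z$, for a measure $\mu$ of total mass $Z$. Each group $g$ has a set $S_g$ of mass $d$, and its labels have marginal $\mathbf 1_{S_g}/d$. In Appendices A–C, $d$ denotes this common mass.

There will be a set $\mathcal X_0$ of *good* instances. Each good instance lies in the set of exactly one layer-0 group, its *owner*. Each layer-0 group owns mass 1. Let $s(h)$ be the average, over good instances, of the fraction of the budget given to the owner.

**Lemma A.1.** *We have $1/(2d)\le\Psi^\star\le2/d$, and every classifier satisfies*
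$$\frac{\Psi(h)}{\Psi^\star}\le2\Big(\frac{t+1}R+\frac{\mu(\mathcal X\setminus\mathcal X_0)}{Rb}+s(h)\Big).$$

*Proof.* For a label $j$ in group $g$, let $z_j=\int_{S_g}h_j\,d\mu$. Since $p_j=1/Z$,
$$F_j(h)\le\frac2d\cdot\frac{z_j}{1+z_j}\le\frac2d\min\{1,z_j\}.$$
The first inequality is an equality if $h_j$ vanishes outside $S_g$. Predicting the owner on good instances, and a fixed layer-1 group elsewhere, shows that $m\Psi^\star\ge kRb/d\ge m/(2d)$.

For any $h$, bound $\min\{1,z_j\}$ by $z_j$ in layer 0 and by 1 in the other layers. This gives
$$m\Psi(h)\le\frac{2k}d\big((t+1)b+\mu(\mathcal X\setminus\mathcal X_0)+Rb\,s(h)\big).$$
Divide by $kRb/d$. ∎

**Remark (concave metrics).** The quantity $z_j/(1+z_j)$ equals $\mathrm{recall}_j/(\mathrm{recall}_j+1/d)$. Hence all three ratio bounds also hold for the macro-average of this smooth concave function of recall, whose optimum is at least $1/4$.

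**Remark (densities).** The bounds persist, up to an arbitrarily small error, under the density assumption of Schultheis et al. (2024). Append a uniform vector $u\in[0,1]^m$ to $x$, and replace $\eta$ by $\eta+\varepsilon u$. Every $F_j$ changes by $O(\varepsilon Z)$. Any rule or algorithm for the new problem can be simulated on the old one by drawing $u$.

### A.2 Proof of Theorem 4.2

Let $t=0$ and $d=R^2\le b$. Let $\mu$ be counting measure on $Z=Rb+d-1$ points. Choose the following independently and uniformly at random:

- the assignment of groups to layers;
- a set $J$ of $d-1$ points, and a bijection $g\mapsto x_g$ from layer 0 to $\mathcal X_0=\mathcal X\setminus J$;
- a $d$-element set $S_g$ for each layer-1 group.

For layer-0 groups, set $S_g=J\cup\{x_g\}$.

Draw a good instance $x$ uniformly. Let $g$ be its owner, and let $G$ be the set of groups whose sets contain $x$. The pair $(g,x)$ is uniform, and $|G|-1$ is independently distributed as $\mathrm{Bin}(b,d/Z)$. Given these, $G\setminus\{g\}$ is a uniform set of that size among the other groups. The sets $S_{g'}$ for $g'\in G$, including $S_g$, are then independent uniform $d$-element sets containing $x$.

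Consequently, conditional on $x$, $G$ and $(S_{g'})_{g'\in G}$, the owner is uniform in $G$. These data and the seed determine the order of all labels in the groups of $G$. Only the first $k$ of these labels can be predicted. Therefore
$$\mathbb Es(h)\le\mathbb E\frac1{|G|}\le\frac Z{(b+1)d}\le\frac2R.$$
Since $\mu(J)\le b$, Lemma A.1 bounds the expected ratio by $8/R$. Some realization of the distribution attains this bound. ∎

## B The lower bound for symmetric passes

### B.1 The layered distribution

Let $D_{-1}=1$ and $D_i=R^{2i+1}$ for $i\ge0$. Put $u_l=D_{l-1}-D_{l-2}$ for $l\ge1$. An instance is a set of groups, and $S_g=\{x:g\in x\}$. There are $t+2$ types of instance, and all choices below are uniform and independent.

- **Type 0**, the good instances: one group from layer 0, and $u_l$ groups from each layer $l\ge1$.
- **Type $i$**, for $1\le i\le t+1$: $D_i$ groups from the union of layers $0,\dots,i-1$, none from layers $i$ and $i+1$, and $u_l$ groups from each layer $l\ge i+2$.

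These choices are possible because $b\ge R^{2t+2}$. Type $i$ has total mass $\mu_i$. We set $\mu_0=Rb$ and $d_0=1$, and for $l=1,\dots,t+1$ define
$$d_l=\frac{u_l}b\Big(\mu_0+\sum_{i=1}^{l-2}\mu_i\Big),\qquad\mu_l=\frac{(d_l-d_{l-1})(R+l-1)b}{D_l}.$$
Let $U_l$ be the set of groups in layers $0,\dots,l$.

**Lemma B.1.** *For $1\le l\le t+1$:*

*(a) $R^{2l}/2\le d_l\le2R^{2l}$ and $0<\mu_l\le4b$.*

*(b) For every $g\in U_l$, the instances of types at most $l$ that contain $g$ have mass $d_l$.*

*(c) An instance of type $i<l$ has $|x\cap U_l|=D_{l-1}$. Its part $x\setminus U_l$ is independent of $x\cap U_l$, with a law that does not depend on $i$.*

*Proof.* (a) The $u_l$ increase and lie in $[R^{2l-1}/2,R^{2l-1}]$. By induction, the parenthesis in the definition of $d_l$ is nondecreasing in $l$. It lies between $Rb$ and $Rb+4(t+1)b\le2Rb$. This gives the bounds on $d_l$, as well as $d_l>d_{l-1}$. Hence $0<\mu_l\le2R^{2l}\cdot2Rb/R^{2l+1}=4b$.

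(b) The statement holds for $l=0$. A group in $U_{l-1}$ gains mass $\mu_lD_l/|U_{l-1}|=d_l-d_{l-1}$ from type $l$. Among the types at most $l$, a group in layer $l$ occurs only in type 0 and types $1,\dots,l-2$. It occurs in each with probability $u_l/b$, for a total mass $d_l$.

(c) The sum of the $u$'s telescopes. Every such type draws exactly $u_{l'}$ groups from each layer $l'>l$. ∎

Thus Lemma A.1 applies with $d=d_{t+1}$ and $\mu(\mathcal X\setminus\mathcal X_0)\le4(t+1)b$. In particular, (1) holds.

### B.2 Proof of Theorem 4.3

Fix the algorithm's seed, and assign the groups to layers uniformly at random. A permutation of groups acts on labels by preserving their positions within groups. We prove the following claim by downward induction on $l=t+1,\dots,1$.

*After $t+1-l$ passes, the answers depend only on the layers above $l$, and the records are invariant under permutations of $U_l$.*

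For $l=t+1$, all groups have the same marginal law, so the claim holds. Suppose it holds for some $l\ge2$, and consider the next pass.

By symmetry, a statistic indexed by a label outside $U_l$ is a function of $(x\setminus U_l,\,|x\cap U_l|)$. A statistic indexed by a label in a group $g\in U_l$ is a function of
$$\big(x\setminus U_l,\ |x\cap U_l|,\ \mathbf 1\{g\in x\}\big).$$
For a given position in the group and a given index $r$, this function is the same for all $g\in U_l$. We examine the law of the triple, type by type.

- On types above $l$, the law of $x$ is determined by the layers above $l$ and is invariant under permutations of $U_l$.
- On type $l$, the second entry is $D_l$. The event $g\in x$ is independent of the first entry. It has mass 0 if $g$ is in layer $l$, and $d_l-d_{l-1}$ otherwise.
- On types below $l$, Lemma B.1 shows that the second entry is $D_{l-1}$ and that the event $g\in x$ is independent of the first entry. This event has mass $d_l$ if $g$ is in layer $l$, and $d_{l-1}$ otherwise.

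In the last two cases, the law of the first entry is also determined by the layers above $l$. So the new answers depend only on the layers above $l-1$, and they agree for all groups in $U_{l-1}$. This proves the claim.

After $t$ passes, the output is determined by layers $2,\dots,t+1$. Condition on these layers. A good instance contains $R$ groups of $U_1$. The joint law of the instance and its owner is invariant under permutations of $U_1$. Given the instance, its owner is therefore uniform among these $R$ groups, and $\mathbb Es(h)\le1/R$.

Lemma A.1 now bounds the expected ratio by $2(5(t+1)+1)/R\le12(t+1)/R$. Averaging over the seed completes the proof. ∎

**Remark (one more pass suffices).** Type $i$ has $D_i$ groups in $U_i$, whereas lower types have $D_{i-1}$. Hence type $l$ can be recognized once the layers above $l$ are known. The event "$x$ has type $l$ and contains $g$" has probability zero for $g$ in layer $l$. It has probability at least $1/Z\ge1/(2\kappa)$ for $g$ in a lower layer. Thus $t+1$ passes of accuracy $C\kappa$, for an absolute constant $C$, identify the whole distribution.

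## C The lower bound without symmetry

We use the following consequence of O'Donnell (2014, Theorem 10.21). Let $f$ have degree at most $s$ on a finite product probability space in which every coordinate value has probability at least $\delta$. Then, for $q>2$,
$$\|f\|_q\le(q/\delta)^{s/2}\|f\|_2.\tag{3}$$

**Proof of Theorem 4.4.** Use the distribution of Appendix B. Fix $2\le l\le t+1$, the layers above $l$, and a statistic $\phi$. We construct an answer that depends only on the layers $l,\dots,t+1$ and is accurate with high probability.

Write $U=U_l$, $N=|U|$, $D=D_{l-1}$ and $\delta=1/(R+l)$. Set
$$q=\kappa^{1/20},\qquad\gamma=\frac{\sqrt q\,D}{\delta\sqrt N}\le\sqrt2\,\kappa^{-9/20}.$$
Here we used $D/\delta\le R^{2t+3}$ and $N\ge\kappa/2$. We may assume $\gamma\le1/2$.

*Reduction to a product space.* The contribution of the types $i\ge l$ to $\mathbb E\phi$ is determined by the layers $l,\dots,t+1$, so we report it exactly.

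The remaining types have total probability $\omega\le1$. By Lemma B.1(c), on these types we may average $\phi$ over $x\setminus U$. This gives a function $\bar\phi(T)\in[0,1]$ of the $D$-element set $T=x\cap U$. Let $A$ be its conditional mean, so that these types contribute $\omega A$.

Let $\sigma_g$ denote the layer of $g\in U$. Let $Q$ be the law of the vector counting the members of $T$ in each layer. Given this vector, $T$ is uniform.

Temporarily let the $\sigma_g$ be independent, with probabilities proportional to the layer sizes. The smallest of these probabilities is $\delta$. Let $L(\sigma_T)$ be the $Q$-probability of the count vector of $\sigma_T$, divided by its multinomial probability. Define
$$X(\sigma)=\mathbb E_T[\bar\phi(T)L(\sigma_T)],$$
where $T$ is now a uniform $D$-element subset of $U$.

When $\sigma$ has the prescribed layer sizes, $A$ is given by the same formula with hypergeometric probabilities in place of multinomial ones. Their ratio is $1+O(D^2/(\delta N))$, uniformly over count vectors. Therefore
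$$A=(1+O(\gamma^2))X.\tag{4}$$

*Expansion by degree.* Let $L=\sum_{S\subseteq T}L_S(\sigma_S)$ be the orthogonal (Hoeffding) decomposition. The function $L_S$ is the same for all $T\supseteq S$. Thus $X=\sum_sX_s$, where
$$X_s=\sum_{|S|=s}a_SL_S,\qquad a_S=\mathbb E_T[\bar\phi(T)\mathbf 1\{S\subseteq T\}].$$
Write $a=a_\emptyset=X_0$.

The value $\mathbb E[L\mid\sigma_g=i]$ equals $N/D$ times the probability that a given layer-$i$ group lies in $x$, conditional on the type being below $l$. By Lemma B.1(b), it is the same for all $i<l$. Hence $X_0+X_1$ depends only on which groups of $U$ are in layer $l$. We report $\omega(X_0+X_1)$ in place of $\omega A$.

*Accuracy.* Let $|S|=s$. The function $\mathbb E[L\mid\sigma_S]$ is a probability density, so it is at most $\delta^{-s}$. It follows that $\|L_S\|_2^2\le\delta^{-s}$. Moreover, $a_S\le(D/N)^s$ and $\sum_{|S|=s}a_S\le aD^s$. Orthogonality and (3) give
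$$\|X_s\|_2^2\le a\Big(\frac{D^2}{\delta N}\Big)^s,\qquad\|X_s\|_q\le\gamma^s\sqrt a.$$
By the triangle inequality and Markov's inequality, with probability at least $1-2e^{-q}$,
$$|X_1|\le e\gamma\sqrt a,\qquad|X-X_0-X_1|\le2e\gamma^2\sqrt a.\tag{5}$$
The prescribed layer sizes form a most likely count vector of $\sigma$. They therefore have probability at least $(N+1)^{-(t+2)}$. Conditional on them, (5) fails with probability at most $2e^{-q}(\kappa+1)^{t+2}$.

Under (5), we have $X\ge a-2e\gamma\sqrt a$, and hence $\sqrt a\le\sqrt X+2e\gamma$. With (4) and $A\le1$, this gives
$$|A-X_0-X_1|=O(\gamma^2\sqrt A+\gamma^3).$$
Since $\omega\sqrt A\le\sqrt{\mathbb E\phi}$, our answer has error $O(\gamma^2\sqrt{\mathbb E\phi}+\gamma^3)$. As $\gamma^3=O(\kappa^{-27/20})$ and $27/20>4/3$, it has accuracy $\kappa^{4/3}$ for large $\kappa$.

*Adaptivity.* Fix the seed, and run the algorithm with these answers, using $l=t+1,\dots,2$ in successive passes. The statistics chosen in the pass for $l$ depend only on the layers above $l$, so the analysis applies to each of them.

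Since $t+2\le\ln\kappa$, a union bound shows that all answers are accurate except with probability at most
$$2t\exp(\kappa^{1/40}-\kappa^{1/20})(\kappa+1)^{t+2}\le1/R.$$
The output of this run depends only on layers $2,\dots,t+1$. Its expected ratio is therefore at most $12(t+1)/R$, as in Appendix B.2. Replacing inaccurate answers by exact ones changes the run with probability at most $1/R$, and so adds at most $1/R$ to the ratio. ∎

## D Analysis of Algorithm 1

### D.1 Proof of Lemma 5.2

Each addition to $Y$ is bounded by some $r^s$ and by some $o^{s'}$. It therefore raises every load by at most 1. At most two additions occur between consecutive tests of a load, or before its first test, or after its last. Once a test finds the load to be at least 1, all later additions to it vanish. Thus all loads are at most 3.

Since $\int r_a^t\,d\nu\le p_a$, Markov's inequality gives $\nu(E_a)\le\nu(S_a)/\Lambda$.

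For $t=0$ we have $E_a=S_a$, so let $t\ge1$. Consider $\xi\in S_a$ with final loads satisfying $\alpha_a+\ell_{w_a}(\xi)<1/K\le1$. Neither load ever reached 1. Outside a null set, it follows that
$$r_a^t(\xi)=r_a^0(\xi)\Big/\prod_{s=1}^t\lambda_{w_a}^s(\xi)\,\lambda_a^s.$$
Slot step $s$ adds $\min\{1,\lambda_{w_a}^s(\xi)\}$ to $\ell_{w_a}(\xi)$. Agent step $s$ adds $\min\{1,\lambda_a^s\}$ to $\alpha_a$. The $2t$ factors in the product therefore sum to less than $1/K$. By the inequality of arithmetic and geometric means, their product is at most $(2tK)^{-2t}=1/\Lambda$. Hence $\xi\in E_a$. ∎

### D.2 Proof of Theorem 5.1

*The model.* The numbers $p_j$, $\theta_j$ and $\nu(S_a)$ are determined by the marginal laws. Every function in step 2 is computed from $(\eta(x),B,c)$ and the records, by a formula that treats labels alike. The integrals of $o_a^s$ and $Y_a/3$ are thus symmetric statistics. The final $\alpha_a$ follows from the last answers, so $h^{(1)}$ needs no further pass.

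For $t=0$, we have $h^{(1)}=0$, and whether a label bids depends only on its own marginal and the seed. Use as its score its bid, or 1 if the lottery predicts it. Otherwise use 0 for filler labels and $-1$ for the rest. Breaking ties by index gives a label-independent rule.

*Parameters.* We have $(2t)^{2t}\ge((t+1)/2)^n$ for $n\in\{2t+2,2t+3\}$. This is immediate for $t=0$, and follows from $4^t\ge t^3$ for $t\ge1$. Hence
$$d\ge R^{2t+2},\qquad dK\ge R^{2t+3}.\tag{6}$$

*A comparison allocation.* For any classifier $h$ budgeted at $k$, define
$$v_j(x,B,c)=\frac{p_j}{p_j+\mathbb Eh_j}\cdot\frac{h_j(x)\mathbf 1\{B(j)=c\}}{1+\sum_{i\ne j}h_i(x)\mathbf 1\{B(i)=c\}}.$$
This is an allocation, and $\int v_j\,d\nu\le p_j$. Given $x$ and $B(j)=c$, the last denominator has mean at most 2. Jensen's inequality and $w_j\ge\eta_j/(2p_j)$ yield
$$V:=\sum_j\int w_jv_j\,d\nu\ge\frac{m\Psi(h)}8.\tag{7}$$

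Split $V=V_0+V_1+V_2+V_3$ according to the pair $(j,\xi)$:

- $V_0$ covers $\eta_j\le\theta_j$;
- $V_1$ covers the sets $S_a\setminus E_a$;
- $V_2$ and $V_3$ cover the sets $Q_j$ of the two auctions.

Let $T_i=\sum_jF_j(h^{(i)})$. We compare each $V_i$ with $T_i$, using that $F_j$ is at least the minimum of precision and recall. The recall of a partial classifier $h'$ on label $j$ is at least $\mathbb E[w_jh'_j]$.

*The lottery.* Since $\int v_j\,d\nu\le p_j$, we have $V_0\le\sum_j\theta_j$. By (2), the lottery gives label $j$ precision at least $\theta_j$ and recall at least $d\theta_j/\kappa$. If $R^{2t+3}\ge\kappa$, then (6) gives $V_0\le KT_0$. If instead $R^{2t+2}\ge16/\Psi^\star$, then $V_0\le m/d\le m\Psi^\star/16$.

*The accumulated allocation.* Let
$$W=\sum_aw_ap_a\alpha_a=\int\sum_ww\,\ell_w\,d\nu.$$
Writing $j(a)$ for the label of agent $a$, Lemma 5.2 gives
$$V_1\le K\sum_aw_a\int_{S_a}v_{j(a)}\,(\alpha_a+\ell_{w_a})\,d\nu\le2KW.$$
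The last step uses $\int v_j\,d\nu\le p_j$ and $\sum_jv_j\le1$.

Trimming amounts in $[0,1]$ at distinct powers of two keeps at least a third of their total weight. To see this, let $w$ be the largest weight at which something is discarded. The kept weight is at least $w$, and the discarded weight is at most $w+w/2+\dots=2w$.

After division by 3 and two trimmings, the allocation thus has weight at least $W/27$. Each label is predicted with probability at most $p_j$, so its precision is at least its recall. Therefore $T_1\ge W/27$, and $V_1\le54KT_1$.

*The auctions.* Fix $i\in\{2,3\}$ and let $g_j=\mathbb E[w_jh_j^{(i)}]$. Lemma 5.2 and (2) give
$$g_j\le\frac1K\sum_{a:\,j(a)=j}w_a\nu(E_a)\le\frac{d\theta_j}{K\Lambda}=K\theta_j.\tag{8}$$

Let $z$ be the $k$-th highest bid, or zero if there are fewer than $k$ bids. Put $c_j=\mathbb E\int zv_j\,d\nu$, where the expectation is over the bidding coins. Each instance has $k$ slots, so
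$$\sum_jc_j\le k\,\mathbb Ez\le\sum_jg_j.$$

If $w_j>z$, then fewer than $k$ other labels bid at least $w_j$. The latter event is independent of the coin of label $j$, and on it label $j$ wins whenever it bids. Hence $\mathbb E\int_{Q_j}w_j\mathbf 1\{w_j>z\}\,d\nu\le Kg_j$. Since $w_jv_j\le zv_j+w_j\mathbf 1\{w_j>z\}$, we obtain
$$\int_{Q_j}w_jv_j\,d\nu\le c_j+Kg_j.\tag{9}$$

For $i=3$, every predicted label has precision at least $K\theta_j$. By (8), $F_j(h^{(3)})\ge g_j$. Summing (9) gives $V_3\le(1+K)T_3\le2KT_3$.

For $i=2$, we have $F_j(h^{(2)})\ge\min\{g_j,\theta_j\}$. The left side of (9) is at most $K\theta_j$, because $w_j\le K\theta_j/p_j$ on $Q_j$. It is therefore at most $c_j+K\min\{g_j,\theta_j\}$. By (8), also $g_j\le K\min\{g_j,\theta_j\}$. Summing gives $V_2\le2KT_2$.

*Conclusion.* Insert the four bounds into (7), and take the supremum over $h$. Under either hypothesis of the theorem,
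$$\frac{m\Psi^\star}{16}\le K(T_0+54T_1+2T_2+2T_3).$$
Step 4 therefore has $\mathbb ET_i\ge m\Psi^\star/(944K)$. Step 5 leaves each label unchanged with probability at least $1-k/m\ge1/2$. The expected value of the output is thus at least $\Psi^\star/(1888K)$. Since $K\le2\max\{1,R/(t+1)\}$, the theorem follows. ∎
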